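# Markov Games with Independent Function Approximation: State-Free Sample Complexity Bounds under the Local Access Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of simulator queries needed to learn an $\varepsilon$-coarse correlated equilibrium (CCE) of an $m$-player general-sum Markov game of horizon $H$, when each player has its own $d$-dimensional linear features. Earlier bounds of order $\varepsilon^{-2}$ contain either $\log S$ or a power of $A$, where $S$ and $A$ are the numbers of states and actions. We remove both. Under local access, our first algorithm uses $\tilde O(\kappa m^2d^2H^5\varepsilon^{-2})$ queries, where $\kappa=\min\{m,1+\log S\}$. This answers a question of Fan et al. (2024), under a weaker assumption than theirs. Our second algorithm lowers the leading term to $\tilde O(\kappa mdH^4\varepsilon^{-2})$, which is minimax optimal up to logarithms for every fixed $m$. It has an additional $\varepsilon^{-1}$ term, which is exponential in $m$ under local access and polynomial in all parameters under random access.

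## 1 Introduction

Multi-agent reinforcement learning must cope with large state spaces and with a joint action space that grows exponentially in the number of players. Independent linear function approximation, introduced by Cui et al. (2023) and Wang et al. (2023), addresses both difficulties. Each player models only its own marginal $Q$-function, using features of the state and of its own action.

The guarantees known in this model involve a trade-off. Cui et al. (2023) need order $\varepsilon^{-4}$ samples. Wang et al. (2023) reach $\varepsilon^{-2}$ but pay $A^5$. Fan et al. (2024) and Dai et al. (2024) reach $\varepsilon^{-2}$ without a power of $A$ but pay $\log S$, and both papers ask whether this factor can be removed. All of these bounds also exceed the lower bound $\Omega(dH^4\varepsilon^{-2})$, even for two players. We therefore ask:

> *Can a learner with local access attain the rate $\varepsilon^{-2}$ with neither $\log S$ nor a power of $A$, and can it also attain the optimal dependence on $d$ and $H$?*

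We answer the first part positively in general, and the second for any fixed number of players and sufficiently small $\varepsilon$.

| Result | Sample complexity | Access |
|---|---|---|
| Wang et al. (2023) | $m^2d^4H^6A^5\varepsilon^{-2}$ | Online |
| Cui et al. (2023) | $m^4d^4H^{10}\varepsilon^{-4}$ | Online |
| Dai et al. (2024) | $m^4d^5H^6\varepsilon^{-2}\log S$ | Online |
| Fan et al. (2024), Theorem 1 | $m^2d^2H^6\varepsilon^{-2}\min\{\log S,dA\}$, or $m^2d^5H^{14}\varepsilon^{-6}$ | Local |
| Fan et al. (2024), Theorem 2 | $mdH^5\varepsilon^{-2}\min\{\log S,dA,d^2H^2\varepsilon^{-2}\}$ | Random |
| **Theorem 1** | $\kappa m^2d^2H^5\varepsilon^{-2}$ | Local |
| **Theorem 2** | $\kappa mdH^4\varepsilon^{-2}+D^m\kappa m^3d^3H^6\varepsilon^{-1}$ | Local |
| **Theorem 3** | $\kappa mdH^4\varepsilon^{-2}+\kappa m^2d^3H^6\varepsilon^{-1}$ | Random |
| Lower bound | $dH^4\varepsilon^{-2}$ | Local or random |

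*Table 1. Bounds up to logarithmic factors that do not involve $S$. Here $\kappa=\min\{m,1+\log S\}$. One may always take $D=A$, and one may take $D=d+1$ if there is no misspecification.*

### 1.1 Our Contribution

**A state-free bound under the local access model.** In earlier work, $\log S$ comes from a union bound that makes the estimates accurate at every state. We let the estimates fail on a random set of states and show that the players rarely reach this set, even though their policies depend on it. The reason is that, up to misspecification, all relevant transition laws are dominated by one fixed measure of mass $\tilde O(d)A^m$. Only the logarithm of this mass enters the bound. A recursive exploration scheme saves a further factor of $H$.

**An optimal leading term.** Reaching $H^4$ calls for regression weighted by variances. In a game, these variances move as the opponents learn. We track them by rebuilding the regression design $O(1/\varepsilon)$ times, which costs only a lower-order number of queries. The resulting leading term improves the $\log S$ bound of Fan et al. (2024) under local access by a factor of $mdH^2(\log S)/\kappa$.

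**A weaker assumption.** We need linearity only against softmax policies. Fan et al. (2024) need a larger policy class under local access and leave this weakening open (Appendix A).

### 1.2 Related Work

**Multi-Agent Markov Games.** In tabular games, Jin et al. (2021) and Daskalakis et al. (2023) avoid exponential dependence on $m$. With random access, Li et al. (2022) obtain $\tilde O(H^4S\sum_iA_i\,\varepsilon^{-2})$, which is optimal for fixed $m$. We use their scheme of backward induction with Follow-The-Regularized-Leader (FTRL) at each step, and their idea of bounding its regret by variances. Fan et al. (2024), the work closest to ours, combined that scheme with core sets. Gai and Shi (2026) treat a robust version of the linear model and obtain the rate $\varepsilon^{-4}$ with random access.

**Function Approximation in RL.** We use the extrapolation bound of Lattimore et al. (2020) and a version of the total variance argument of Azar et al. (2013). Variance-weighted regression appears in Zhou et al. (2021). Kitamura et al. (2023) use variance-weighted designs in single-agent linear MDPs and match a lower bound of Weisz et al. (2022) that is quadratic in $d$. That lower bound uses exponentially many actions, so it is consistent with our bounds, which hide $\log A$. Yang and Wang (2019) obtain linear dependence on $d$ under an anchor assumption. Domination of low-rank dynamics by a single measure is known from work on coverability (Xie et al., 2023; Huang et al., 2023). We use it to replace a union bound.

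**RL under the Local Access Model.** Growing a core set and restarting is due to Yin et al. (2022) and Hao et al. (2022). Freezing the policy on states that are already handled is an idea of Weisz et al. (2022), and Fan et al. (2024) suggested bringing their method to games.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $H_h=H+1-h$. For a measure $\mu$, $\mu(f)$ is the integral of $f$. The symbol $\tilde O$ hides factors polylogarithmic in $m,d,H,A,1/\varepsilon,1/\delta$, and never hides $S$.

### 2.1 Markov Games

The game has a state space $\mathcal S$ of size $S\le\infty$, which we take countable to avoid measurability issues. Player $i\in[m]$ has a finite action set $\mathcal A_i$ of size $A_i$, and $A=\max_iA_i$. Play starts at a fixed state $s_1$. At step $h\in[H]$, a joint action $\boldsymbol a$ at state $s$ gives rewards $r_{h,i}(s,\boldsymbol a)\in[0,1]$ and a next state $s'\sim\mathbb P_h(\cdot\mid s,\boldsymbol a)$.

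A Markov policy $\pi$ assigns a distribution over joint actions to each $(h,s)$. Let $V_i^\pi$ be the expected total reward of player $i$. Let $V_i^{\dagger,\pi_{-i}}$ be the most it can obtain by deviating independently while the others follow $\pi$. The policy is an *$\varepsilon$-Markov CCE* if
$$\mathrm{Gap}(\pi):=\max_i\big(V_i^{\dagger,\pi_{-i}}-V_i^\pi\big)\le\varepsilon .$$

### 2.2 RL with Different Sampling Protocols

A query $(h,s,\boldsymbol a)$ returns the rewards and an independent next state. Under **random access**, $s$ is arbitrary. Under **local access**, $s$ must be $s_1$ or a state returned earlier. Under **online access**, the learner can only play episodes from $s_1$.

### 2.3 Independent Function Approximation

Player $i$ knows a feature map $\phi_i:\mathcal S\times\mathcal A_i\to\mathbb R^d$ with $\|\phi_i\|_2\le1$. Let $\Pi$ be the class of one-step product policies of the softmax form $\pi_i(a\mid s)\propto\exp(\phi_i(s,a)^\top\theta_i)$, with $\theta_i\in\mathbb R^d$.

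To *sample $x=(s,a)$ against $\pi$*, player $i$ plays $a$ at $s$ while the others draw their actions from $\pi$. We write $P^\pi_{h,i}f(x)$ for the resulting mean of $f(s')$, and $Q^{\pi,V}_{h,i}(x)$ for the mean of $r_{h,i}+V(s')$.

**Assumption 1.** There is $\nu\ge0$ such that, for all $h$, $i$, $\pi\in\Pi$ and $V:\mathcal S\to[0,H_h]$, some $\theta$ with $\|\theta\|_2\le2H\sqrt d$ satisfies $\|Q^{\pi,V}_{h,i}-\phi_i^\top\theta\|_\infty\le\nu$.

## 3 Algorithms and Guarantees for Independent Linear Markov Games

Given $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, set
$$
\begin{gathered}
\xi=\frac{\varepsilon}{1000H},\qquad \lambda=\frac{\xi^2}{4H^2d},\qquad C=4d\lceil\log_2(1/\lambda)\rceil,\qquad M=\min\{S,A^m\},\\
L=\log\frac{8m^2H^2C^2AM}{\delta\xi},\qquad K=\Big\lceil\frac{L}{\eta\xi}\Big\rceil .
\end{gathered}\tag{1}
$$
Each algorithm specifies the step size $\eta$. Note that $C=\tilde O(d)$ and $L=\tilde O(\kappa)$. The analysis also uses $\Delta=\xi+2\sqrt C\,\nu$.

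### 3.1 Core Sets

A *core set* of player $i$ is a finite list of entries $(x_j,\sigma_j)$, with $x_j\in\mathcal S\times\mathcal A_i$ and $\sigma_j\ge1$. It defines
$$\Lambda=\lambda I+\sum_j\frac{\phi_i(x_j)\phi_i(x_j)^\top}{\sigma_j^2},\qquad u(x)=\|\phi_i(x)\|_{\Lambda^{-1}},\qquad w_j(x)=\frac{\phi_i(x)^\top\Lambda^{-1}\phi_i(x_j)}{\sigma_j^2}.$$
The next lemma collects standard facts, which we prove in Appendix E.

**Lemma 1.**

(a) Suppose a core set starts with at most $C/2$ entries, and $(x,\sigma)$ is appended only when $u(x)>\sigma$. Then fewer than $C/2$ entries are appended.

For every core set with at most $C$ entries:

(b) $\sum_jw_j(x)^2\sigma_j^2\le u(x)^2$. Hence $|w_j(x)|\le u(x)$ and $\sum_j|w_j(x)|\le\sqrt C\,u(x)$.

(c) Let $\pi\in\Pi$. For $g=Q^{\pi,V}_{h,i}$ with $V:\mathcal S\to[0,H_h]$,
$$\Big|\sum_jw_j(x)g(x_j)-g(x)\Big|\le\Delta\max\{1,u(x)\}.$$
For $g=P^\pi_{h,i}f$ with $f:\mathcal S\to[0,1]$, the same holds with $2\Delta/H_h$ in place of $\Delta$. In particular, if $u(x)\le1$, then
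$$P^\pi_{h,i}f(x)\le\sum_jP^\pi_{h,i}f(x_j)+2\Delta/H_h.\tag{2}$$

For each step $h$, player $i$ keeps a core set $\mathcal D_{h,i}$ with all $\sigma_j=1$, initially empty. A state $s$ is *covered* at step $h$ if these core sets give $u(s,a)\le1$ for every player and action. In the subroutine **Explore**$(h,s)$, each player appends pairs $(s,a)$ with $u(s,a)>1$ until none remains. Afterwards $s$ is covered, and covered states stay covered.

### 3.2 Policy Learning at One Step

**Algorithm 1 (Stage-FTRL).** The input is a step $h$, a step size $\eta$, and continuation values $V_i':\mathcal S\to[0,H_h-1]$. Let $\pi^1$ be uniform. In each round $k=1,\dots,K$, every player $i$ does the following, using a core set fixed before the round.

1. Sample each $x_j$ once against $\pi^k$, and record $y_j=r_{h,i}+V_i'(s')$.
2. Set $\hat Q_i^k(x)=\sum_jw_j(x)y_j$.
3. Set $\pi_i^{k+1}(a\mid s)\propto\pi_i^k(a\mid s)\exp(\eta\hat Q_i^k(s,a))$.

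The output is the mixture $\bar\pi=\frac1K\sum_k\pi^k$, together with the values $\bar V_i(s)=\max_a\frac1K\sum_k\hat Q_i^k(s,a)$ clipped to $[0,H_h]$.

We call one execution a *run*. Since $\hat Q_i^k$ is linear in $\phi_i$, every $\pi^k$ lies in $\Pi$.

### 3.3 The Recursive-FTRL Algorithm

This algorithm maintains the set $\mathcal C_h$ of states whose policy and values at step $h$ have been assigned. An assignment is never changed, so a newly discovered state interrupts only one run.

**Algorithm 2 (Recursive-FTRL).** For $h\le H$, let $\mathcal C_h=\emptyset$, let $\hat V_{h,i}=0$, and let $\hat\pi_h$ be uniform. Let $\mathcal C_{H+1}=\mathcal S$ and $\hat V_{H+1,i}=0$. Call Extend$(1,s_1)$ and return $\hat\pi$, where **Extend**$(h,s)$ is the following procedure.

1. Call Explore$(h,s)$.
2. Start a run at step $h$ with $\eta=\xi/H^2$, core sets $\mathcal D_{h,i}$ and $V_i'=\hat V_{h+1,i}$. If a query returns $s'\notin\mathcal C_{h+1}$, abort the run, call Extend$(h+1,s')$, and repeat this line.
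3. Once a run completes, set $\hat\pi_h=\bar\pi$ and $\hat V_{h,i}=\bar V_i$ on all covered states outside $\mathcal C_h$. Add those states to $\mathcal C_h$.

Line 3 is implemented by storing the matrices and regression parameters of each completed run. The running time is therefore polynomial in $m,d,H,A,1/\varepsilon$ and $\log(1/\delta)$.

### 3.4 The Weighted-FTRL Algorithm

The second algorithm explores first and then makes a single run per step. It explores with the distributions in the next lemma, which is proved in Appendix E.

**Lemma 2.** Let $D=A$, or let $D=d+1$ if $\nu=0$. For each state $s$ there is a product distribution $\rho(s)$, determined by the features, such that for all $h$, $i$, $a$, $\pi\in\Pi$ and $f:\mathcal S\to[0,1]$,
$$P^\pi_{h,i}f(s,a)\le D^m\,\mathbb E_{\boldsymbol a\sim\rho(s)}\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,\boldsymbol a)}f(s').$$

Set $\eta=\xi/H$ and
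$$
\begin{gathered}
R=H\sqrt{2CH},\qquad\tau=\lceil1/(4m\eta R)\rceil,\qquad J=\lceil K/\tau\rceil,\qquad\Gamma=mCD^m,\\
\iota=\log(16mHCJ/\delta),\qquad N_0=\lceil\iota H\Gamma/\xi\rceil,\qquad N_1=\lceil\iota H\Gamma\rceil,\qquad n=\lceil18H^2C\iota\rceil .
\end{gathered}
$$

**Algorithm 3 (Weighted-FTRL).**

*Exploration phase.* Let $\mu_1$ be the point mass at $s_1$. For $h=1,\dots,H$:

1. Draw states from $\mu_h$ and call Explore$(h,\cdot)$ on each, until $N_0$ consecutive draws append nothing. Let $\mathcal C_h$ be the set of covered states.
2. List the first state drawn and the states of all entries of $\mathcal D_{h,1},\dots,\mathcal D_{h,m}$, with multiplicity. Let $\mu_{h+1}$ be the law of the next state when $s$ is uniform on this list and $\boldsymbol a\sim\rho(s)$. A draw from $\mu_{h+1}$ costs one local query.

*Policy learning phase.* Let $\hat V_{H+1,i}=0$. For $h=H,\dots,1$, make one run with $V_i'=\hat V_{h+1,i}$, and set $\hat\pi_h=\bar\pi$ and $\hat V_{h,i}=\bar V_i$. The rounds of the run form $J$ blocks of at most $\tau$ consecutive rounds. At the first round $k_0$ of a block, each player $i$ builds its core set for that block as follows.

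3. Sample each entry of $\mathcal D_{h,i}$ against $\pi^{k_0}$, $n$ times. For $q=1,2$, let $z_{q,j}$ be the empirical mean of $(V_i'(s')/H_h)^q$ at entry $j$. Using the weights of $\mathcal D_{h,i}$, let $\hat f_q(x)=\sum_jw_j(x)z_{q,j}$, clipped to $[0,1]$. Put
$$\sigma(x)^2=1+\frac{H_h^2}{H}\big(\hat f_2(x)-\hat f_1(x)^2\big)_+ .$$
4. Start a new core set with the entries $(x,\sigma(x))$ for $x$ in $\mathcal D_{h,i}$. Draw states $s\sim\mu_h$. When $s\in\mathcal C_h$, append entries $(x,\sigma(x))$ with $x=(s,a)$ and $u(x)>\sigma(x)$ until none remains. Stop after $N_1$ consecutive draws append nothing.

### 3.5 Theoretical Results

Write
$$\varepsilon_\nu=1000H\Delta=\varepsilon+O\Big(H\nu\sqrt{d\log(2dH/\varepsilon)}\Big).$$
The proofs are in Appendices B–D.

**Theorem 1.** Under Assumption 1 and local access, Algorithm 2 returns an $\varepsilon_\nu$-Markov CCE with probability at least $1-\delta$, using
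$$\tilde O\big(\kappa\,m^2d^2H^5\varepsilon^{-2}\big)$$
queries, where $\kappa=\min\{m,1+\log S\}$. With the variants in Appendix B.5, $\kappa$ can be replaced by $\min\{\kappa,\,dA,\,dH^4\varepsilon^{-2}\}$.

Thus $\tilde O(m^3d^2H^5\varepsilon^{-2})$ queries suffice even when $S=\infty$. The last sentence of the theorem shows that we save at least a factor of $H$ over Theorem 1 of Fan et al. (2024) in both of its regimes. Our misspecification term has the same order $H\sqrt d\,\nu$ as theirs, up to the displayed logarithm. The algorithm does not need to know $\nu$.

**Theorem 2.** Under Assumption 1 and local access, Algorithm 3 returns an $\varepsilon_\nu$-Markov CCE with probability at least $1-\delta$, using
$$\tilde O\big(\kappa\,mdH^4\varepsilon^{-2}+D^m\kappa\,m^3d^3H^6\varepsilon^{-1}\big)$$
queries, with $D$ as in Lemma 2.

**Tighter Bound with Random Access.** The factor $D^m$ is only the price of finding states, and it disappears when all states are available.

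**Theorem 3.** Under Assumption 1 and random access, an $\varepsilon_\nu$-Markov CCE can be found with probability at least $1-\delta$ using
$$\tilde O\Big(\min\big\{\kappa\,mdH^5\varepsilon^{-2},\ \ \kappa\,mdH^4\varepsilon^{-2}+\kappa\,m^2d^3H^6\varepsilon^{-1}\big\}\Big)$$
queries.

**Optimality.** The following lower bound is essentially known from the tabular case (Li et al., 2022). We include a proof for our setting of a fixed initial state.

**Proposition 1.** There is an absolute constant $c>0$ with the following property. Let $H\ge4$, $d\ge16$ and $\varepsilon\le H/20000$. For every random-access algorithm making at most $c\,dH^4\varepsilon^{-2}$ queries, there is a game satisfying Assumption 1 with $\nu=0$ and $A\le d$ on which the output has gap greater than $\varepsilon$ with probability at least $1/2$.

Hence, for $\nu=0$, fixed $m$ and $\varepsilon\le1/\mathrm{poly}(d,H)$, the minimax query complexity is $\tilde\Theta(dH^4\varepsilon^{-2})$ under both local and random access.

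## 4 Conclusion

Independent linear Markov games can be solved under local access at the rate $\varepsilon^{-2}$, with no dependence on the number of states and logarithmic dependence on the number of actions. For a fixed number of players, the leading term $dH^4\varepsilon^{-2}$ is attainable and optimal.

Three questions remain. We do not know whether this leading term is attainable under local access with a lower-order term polynomial in $m$. A factor $\kappa m$ separates our leading term from the lower bound. Finally, our results do not cover online access.

## Appendix A. Discussion on Policy Class

Under local access, Fan et al. (2024) assume linearity against every product policy in which each player uses one softmax on an arbitrary set of states and another softmax elsewhere. That class contains $\Pi$, and their norm bound is $H\sqrt d$, so their assumption implies ours.

The output of Algorithm 2 is also defined piecewise. However, we apply Assumption 1 only to the iterates $\pi^k\in\Pi$ of individual runs. The piecewise structure enters only through the continuation values, which the assumption allows to be arbitrary.

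## Appendix B. Proof of Theorem 1

Every policy has gap at most $H$. In proving $\mathrm{Gap}(\hat\pi)\le1000H\Delta$, here and in the later appendices, we may therefore assume $\Delta\le10^{-3}$. Sections B.1–B.3 apply to all our algorithms.

### B.1 Analysis of a Run at a Fixed State

Fix a run at step $h$ and a player $i$, and drop the index $i$ where possible. For the analysis only, an aborted run is continued to round $K$ with fresh samples.

Let $Q^k=Q^{\pi^k,V'}_{h,i}$. Let $\mathbb E_k$ condition on everything that precedes the samples of round $k$, including its core sets. Define
$$b^k(x)=\max_{\pm}\ \frac1\eta\log\mathbb E_k\exp\big(\pm\eta(\hat Q^k(x)-Q^k(x))\big).$$
This quantity is determined before round $k$, and it is nonnegative by Jensen's inequality.

For a state $s$, write $\langle\pi_i^k,g\rangle=\sum_a\pi_i^k(a\mid s)g(s,a)$ and $Z_k=\langle\pi_i^k,e^{\eta(Q^k+b^k)}\rangle$. Call $s$ *good* if, for all $a$,
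$$\sum_k(Q^k-b^k)(s,a)-\frac L\eta\ \le\ \sum_k\hat Q^k(s,a)\ \le\ \frac1\eta\sum_k\log Z_k+\frac L\eta .\tag{3}$$
Otherwise call $s$ *bad*.

Let $\mathbb E_\star$ and $\mathrm{Var}_\star$ refer to one transition from $s$ with $\boldsymbol a\sim\bar\pi(s)$. Let $\mathbb E_a$ and $\mathrm{Var}_a$ refer to the same transition with player $i$'s action replaced by $a$. With $y=r_{h,i}+V'(s')$ and $\operatorname{avg}_k=\frac1K\sum_k$, we have
$$\mathbb E_ay=\operatorname{avg}_kQ^k(s,a),\qquad\mathbb E_\star y=\operatorname{avg}_k\langle\pi_i^k,Q^k\rangle .\tag{4}$$

**Lemma 3.** Given the history before the run, each fixed state is bad with probability at most $2Ae^{-L}$. If $s$ is good and $b^k(s,a)\le H$ for all $k$ and $a$, then
$$\mathbb E_ay-\bar V(s)\le\xi+\operatorname{avg}_kb^k(s,a)\quad\text{for all }a,\tag{5}$$
$$\bar V(s)-\mathbb E_\star y\le\xi+2\operatorname{avg}_k\langle\pi_i^k,b^k\rangle+2\eta\,\mathrm{Var}_\star y .\tag{6}$$

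*Proof.* For each $a$, the process $\exp\big(\eta\sum_{k\le t}(Q^k-\hat Q^k-b^k)(s,a)\big)$ is a supermartingale starting at $1$. By Markov's inequality, the left inequality of (3) fails for some $a$ with probability at most $Ae^{-L}$.

Let $\Phi_t=A_i^{-1}\sum_a\exp\big(\eta\sum_{k\le t}\hat Q^k(s,a)\big)$. The update rule gives $\Phi_k/\Phi_{k-1}=\langle\pi_i^k,e^{\eta\hat Q^k}\rangle$, whose conditional mean is at most $Z_k$. So $\Phi_t/\prod_{k\le t}Z_k$ is a supermartingale starting at $1$. If the right inequality of (3) fails for some $a$, its final value exceeds $e^L/A$. This has probability at most $Ae^{-L}$.

Now let $s$ be good. Both of our step sizes satisfy $2\eta H\le1$. We use Cauchy–Schwarz, then $e^z\le1+z+z^2$ on $[-1,1]$ for the centered $Q^k$, and $e^z\le1+2z$ on $[0,1]$ for $b^k$:
$$\log Z_k\le\tfrac12\log\langle\pi_i^k,e^{2\eta Q^k}\rangle+\tfrac12\log\langle\pi_i^k,e^{2\eta b^k}\rangle\le\eta\langle\pi_i^k,Q^k+2b^k\rangle+2\eta^2\,\mathrm{Var}_{a\sim\pi_i^k(\cdot\mid s)}Q^k(s,a).$$
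By the law of total variance, the average over $k$ of the last variance is at most $\mathrm{Var}_\star y$. Divide (3) by $K$, and use (4) and $L/(\eta K)\le\xi$. This gives (5) and (6) for the unclipped value. Clipping preserves both, because their right sides are nonnegative and $y\in[0,H_h]$. ∎

### B.2 Bad States Are Rarely Reached

Let $B_{h,i}$ be the set of states that are bad for player $i$ in some run at step $h$, and let $B_{H+1,i}=\emptyset$.

**Lemma 4.** Suppose there are at most $mC$ runs at each step. With probability at least $1-\delta/4$, we have $s_1\notin B_{1,i}$ for all $i$, and
$$H_h\,P^\pi_{h,i}\mathbf 1_{B_{h+1,i}}(x)\le3\Delta$$
simultaneously for all $h$, $i$, $\pi\in\Pi$ and $x\in\mathcal S\times\mathcal A_i$.

*Proof.* By Lemma 3, every fixed state lies in $B_{h,i}$ with probability at most
$$p=2mCAe^{-L}=\frac{\delta\xi}{4mH^2CM}.$$

Fix $h<H$ and $i$. We claim there is a *nonrandom* measure $\mu$ of mass at most $CM$ such that
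$$P^\pi_{h,i}f(x)\le\mu(f)+2\Delta/H_h\qquad\text{for all }\pi\in\Pi,\ x,\text{ and }f:\mathcal S\to[0,1].\tag{7}$$
If $M=S$, take counting measure. Otherwise, Lemma 1(a) provides a fixed core set $((s_j,a_j),1)_j$ with at most $C$ entries and $u\le1$ on all of $\mathcal S\times\mathcal A_i$. The algorithm does not need to find it. Take
$$\mu=\sum_j\sum_{\boldsymbol a_{-i}}\mathbb P_h(\cdot\mid s_j,a_j,\boldsymbol a_{-i}).$$
Its mass is at most $CA^m$, and (7) follows from (2).

Since $\mu$ is nonrandom, $\mathbb E\,\mu(B_{h+1,i})\le pCM$. By Markov's inequality, $\mu(B_{h+1,i})>\xi/H$ has probability at most $\delta/(4mH)$. The event $s_1\in B_{1,i}$ also has probability at most $\delta/(4mH)$. Take a union bound over these $mH$ events.

Inequality (7) holds for every $f$, so it applies to the random function $\mathbf 1_{B_{h+1,i}}$. After multiplying by $H_h$, it gives the bound $\xi+2\Delta\le3\Delta$. ∎

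### B.3 From One-Step Errors to the Equilibrium Gap

**Lemma 5.** Fix a player $i$, a Markov policy $\hat\pi$ and numbers $\alpha,\gamma\ge0$. For $h\le H+1$, let $V_h:\mathcal S\to[0,H_h]$ and $e_h:\mathcal S\to[0,1]$, with $e_1(s_1)=0$. At $(h,s)$, let $\mathbb E_\star$ and $\mathbb E_a$ refer to $\hat\pi_h(s)$, and let $y=r_{h,i}+V_{h+1}(s')$. Suppose that whenever $h\le H$ and $e_h(s)<1$, the following hold for all $a$:

1. $V_h(s)-\mathbb E_\star y\le\alpha+H_he_h(s)+\gamma\,\mathrm{Var}_\star y$;
2. $\mathbb E_ay-V_h(s)\le\alpha+H_he_h(s)+\gamma\,\mathrm{Var}_ay$;
3. $H_h\mathbb E_\star e_{h+1}(s')\le\alpha$ and $H_h\mathbb E_ae_{h+1}(s')\le\alpha$.

Then $V_i^{\dagger,\hat\pi_{-i}}-V_i^{\hat\pi}\le8H\alpha+4\gamma H^2$.

*Proof.* The claim is trivial if $\gamma>1/(4H)$, so assume otherwise. Play $\hat\pi$, and let $Y_h=\sum_{t<h}r_{t,i}+V_h(s_h)\in[0,H]$. Let $T$ be the first $h\le H$ with $e_h(s_h)=1$, and let $T=H+1$ if there is none. Let $\mathcal F_h$ be the history up to $s_h$, and put
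$$X_h=Y_{\min\{h,T\}},\qquad v_h=\mathrm{Var}(X_{h+1}\mid\mathcal F_h),\qquad g_h=\mathbf 1\{h<T\}\big(\alpha+H_he_h(s_h)\big).$$

Condition 1 gives $\mathbb E[X_{h+1}\mid\mathcal F_h]\ge X_h-g_h-\gamma v_h$. Since $z^2\ge X_h^2+2X_h(z-X_h)$ for all $z$, and $0\le X_h\le H$,
$$\mathbb E[X_{h+1}^2\mid\mathcal F_h]\ge v_h+X_h^2-2H(g_h+\gamma v_h).$$
Let $G=\mathbb E\sum_hg_h$ and $v=\mathbb E\sum_hv_h$. Summing over $h$ gives $v\le H^2+2HG+v/2$. Therefore
$$Y_1-\mathbb EY_T\le G+\gamma v\le2G+2\gamma H^2 .$$

We also have $|Y_T-Y_{H+1}|\le H_T$. Condition 3 and $e_1(s_1)=0$ give
$$G+\mathbb EH_T\le H\alpha+\sum_{h\le H}\mathbb E\big[\mathbf 1\{h\le T\}H_he_h(s_h)\big]\le2H\alpha .$$
Hence $V_1(s_1)-V_i^{\hat\pi}\le4H\alpha+2\gamma H^2$.

Against $\hat\pi_{-i}$, player $i$ faces an MDP, so it has a deterministic Markov best response. Repeat the argument under that response, with $H-Y_h$ in place of $Y_h$ and condition 2 in place of condition 1. This gives $V_i^{\dagger,\hat\pi_{-i}}-V_1(s_1)\le4H\alpha+2\gamma H^2$. Add the two bounds. ∎

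### B.4 Analysis of the Main Algorithm

**Number of queries.** Calls of Extend at the same step are never nested, and after each one $\mathcal C_h$ equals the set of covered states. So every call at step $h$ except the first appends an entry. By Lemma 1(a), there are at most $1+m(C/2-1)\le mC/2$ calls at each step.

Each run at step $h$ either completes a call at step $h$ or starts a call at step $h+1$. Hence there are at most $mC$ runs per step, and the algorithm terminates. The number of queries is at most
$$H\cdot mC\cdot mCK=\tilde O(\kappa m^2d^2H^5\varepsilon^{-2}).$$
All of them are made at states already observed.

**Errors within a run.** Consider a pair $x$ at a state covered during the run. Given the past, the $y_j$ are independent and lie in $[0,H]$. Hoeffding's lemma and Lemma 1(b,c) give $b^k(x)\le\Delta+\eta H^2/8\le2\Delta$. Since $\mathrm{Var}_\star y\le H^2/4$, Lemma 3 shows that every good covered state satisfies
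$$\mathbb E_ay-\bar V(s)\le6\Delta\quad\text{for all }a,\qquad\bar V(s)-\mathbb E_\star y\le6\Delta .\tag{8}$$

**Leaving the assigned states.** For a run at step $h$, let $U$ be the complement of $\mathcal C_{h+1}$ during that run. Let $p_t$ be the conditional probability, given the earlier queries, that its $t$-th query returns a state in $U$. Because $(1-p)e^p\le1$, the process
$$\mathbf 1\{\text{the first }t\text{ queries avoid }U\}\,e^{p_1+\dots+p_t}$$
is a supermartingale. So the probability that the run completes with $\sum_tp_t>L$ is at most $e^{-L}$.

We have $mCHe^{-L}\le\delta/4$. Thus, with probability at least $1-\delta/4$, every completed run satisfies $\sum_k\sum_jP^{\pi^k}_{h,i}\mathbf 1_U(x_j)\le L$ for every player. By (2), at every state covered during such a run and for all $a$,
$$H_h\max\{\mathbb E_\star\mathbf 1_U(s'),\ \mathbb E_a\mathbf 1_U(s')\}\le HL/K+2\Delta\le3\Delta .\tag{9}$$

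**Conclusion.** Assume (9) and the event of Lemma 4. Fix $i$, and apply Lemma 5 to the final $\hat\pi$ and $\hat V_{h,i}$. Let $e_h$ be the indicator of $B_{h,i}\cup(\mathcal S\setminus\mathcal C_h)$, with $\mathcal C_h$ taken at termination. Then $e_1(s_1)=0$.

A state with $e_h(s)=0$ is good and covered in the run that assigned it. The final $\hat V_{h+1,i}$ agrees with that run's $V_i'$ outside that run's set $U$, and differs from it by at most $H_h$ on $U$. So (8) and (9) give conditions 1 and 2 with $\alpha=9\Delta$ and $\gamma=0$.

Finally, $e_{h+1}\le\mathbf 1_U+\mathbf 1_{B_{h+1,i}}$, and $\bar\pi$ is a mixture of policies in $\Pi$. So (9) and Lemma 4 bound the quantities in condition 3 by $6\Delta$. We conclude that $\mathrm{Gap}(\hat\pi)\le72H\Delta$. ∎

### B.5 Variants for Very Many Players

We give two variants. In each, with probability at least $1-\delta/4$, inequality (8) holds with $9\Delta$ at *all* covered states of all runs. Both keep $mCHe^{-L}\le\delta/4$ and define $K$ from $L$ as in (1). The conclusion of B.4 then applies with $B_{h,i}=\emptyset$ and $\alpha=12\Delta$.

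**Replacing $\kappa$ by $dA$.** We use a net of states, as Fan et al. (2024) do. Let $\omega=\xi\lambda/(KCH^2)$. At the start of a run, choose a maximal $\omega$-separated set of covered states for the distance $\max_a\|\phi_i(s,a)-\phi_i(\tilde s,a)\|_2$. It has at most $(3/\omega)^{dA}$ elements. Choose $L$ so that
$$L\ge dA\log(3/\omega)+\log(8m^2CHA/\delta).$$
The right side depends on $L$ only through $dA\log K$, so $L=\tilde O(dA)$ suffices. By Lemma 3, all net points in all runs are good with probability at least $1-\delta/4$.

The coefficient vector of $\hat Q^k$ has norm at most $CH/\lambda$. Moving from a covered state to its nearest net point therefore changes each $\hat Q^k$ by at most $\xi/(KH)$. So $\bar V$ changes by at most $\xi$, and $\pi_i^k$ changes by at most $2\eta\xi/H$ in $\ell_1$. By Assumption 1, each $Q^k$ changes by at most $2\nu+2H\sqrt d\,\omega\le\Delta$. By (4), the left sides of (8) change by at most $3\Delta$.

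**Replacing $\kappa$ by $dH^4\varepsilon^{-2}$.** Take $L=\log(4mCHA/\delta)$, and let each $y_j$ be the mean of $\tilde O(CH^2/\xi^2)=\tilde O(dH^4\varepsilon^{-2})$ samples. By Hoeffding's inequality, with probability at least $1-\delta/4$ every $y_j$ is within $\xi/\sqrt C$ of its mean.

Then $|\hat Q^k-Q^k|\le2\Delta$ at all covered states. With $2\Delta$ in place of $b^k$, we have $\Phi_k/\Phi_{k-1}\le Z_k$ for every $k$. So (3) holds at every covered state, and (8) follows as before. ∎

## Appendix C. Proof of Theorem 2

### C.1 Number of Queries

By Lemma 1(a), every core set has at most $C$ entries. The core sets pass through at most $mC$ configurations between draws in line 1, and at most $C$ in each execution of line 4. A configuration lasts for at most $N_0$ or $N_1$ draws, respectively.

We have $K=\tilde O(\kappa H^3\varepsilon^{-2})$ and $J\le1+4m\eta RK=\tilde O(\kappa md^{1/2}H^{5/2}\varepsilon^{-1})$. The costs are bounded as follows, and their sum is within the stated bound.

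| Part | Queries |
|---|---|
| Runs | $HmCK=\tilde O(\kappa mdH^4\varepsilon^{-2})$ |
| Line 1 | $HmCN_0=\tilde O(D^mm^2d^2H^3\varepsilon^{-1})$ |
| Line 3 | $HmJCn=\tilde O(\kappa m^2d^{5/2}H^{11/2}\varepsilon^{-1})$ |
| Line 4 | $HmJCN_1=\tilde O(D^m\kappa m^3d^{5/2}H^{9/2}\varepsilon^{-1})$ |

### C.2 Analysis of the Exploration

For $s\in\mathcal C_h$, let $\chi_{h,i}(s)$ be the fraction of rounds at step $h$ in which player $i$'s core set has $u(s,a)>\sigma(s,a)$ for some $a$. Put $\chi_{h,i}=0$ outside $\mathcal C_h$.

In line 1, consider a configuration in which a draw appends something with probability greater than $\xi/(H\Gamma)$. It survives $N_0$ draws with probability at most $e^{-\iota}$. The same holds in line 4, with $1/(H\Gamma)$ and $N_1$. By Hoeffding's inequality, each $z_{q,j}$ is within $1/(6H\sqrt C)$ of its mean, except with probability $2e^{-\iota}$.

The total failure probability is at most $4mHCJe^{-\iota}=\delta/4$. From now on, assume that none of these failures occurs and that the event of Lemma 4 holds. Averaging over blocks, we obtain
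$$\mu_h(\mathcal S\setminus\mathcal C_h)\le\frac{\xi}{H\Gamma},\qquad\mu_h(\chi_{h,i})\le\frac1{H\Gamma}.\tag{10}$$

The list in line 2 has at most $mC$ elements. Combining (2) for $\mathcal D_{h,i}$ with Lemma 2 gives, for $s\in\mathcal C_h$, $\pi\in\Pi$ and $f:\mathcal S\to[0,1]$,
$$H_hP^\pi_{h,i}f(s,a)\le H\Gamma\,\mu_{h+1}(f)+2\Delta .\tag{11}$$

### C.3 Tracking the Variances

Fix $h$ and $i$. When $x$ is sampled against $\pi^k$, let $W^k(x)$ be the variance of $r_{h,i}+V_i'(s')$, and let $\tilde W^k(x)$ be the variance of $V_i'(s')$.

**Lemma 6.** For every round $k$ and every $x\in\mathcal C_h\times\mathcal A_i$, we have $b^k(x)\le12\Delta H_h$. If also $u(x)\le\sigma(x)$ in round $k$, then
$$b^k(x)\le18\Delta+24\Delta W^k(x)/H.$$

*Proof.* Let $k_0$ be the first round of the block containing $k$.

*Accuracy at round $k_0$.* By Lemma 1(b,c), each $\hat f_q(x)$ is within $1/(6H)+2\Delta/H_h$ of the corresponding true moment. So $H_h^2(\hat f_2-\hat f_1^2)_+$ is within $H/2+6H\Delta\le H$ of $\tilde W^{k_0}$ at $x$. That is,
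$$\tilde W^{k_0}(x)\le H\sigma(x)^2\le\tilde W^{k_0}(x)+2H .$$

*Drift within the block.* We always have $\sigma^2\le2H_h$, and the block's core set contains the pairs of $\mathcal D_{h,i}$. Its matrix $\Lambda$ is therefore at least $1/(2H_h)$ times that of $\mathcal D_{h,i}$. Hence $u^2\le2H_h$ and $|\hat Q^k|\le H\sqrt C\,u\le R$ at all states of $\mathcal C_h$. This holds for every player.

At such a state, one update changes each log-probability of a player by at most $2\eta R$. Since $2m\eta R(\tau-1)\le1/2$, the laws of $s'$ given $x$ under $\pi^k$ and under $\pi^{k_0}$ are within a factor $2$ of each other. Because $\mathrm{Var}\,X=\min_c\mathbb E(X-c)^2$, so are $\tilde W^k(x)$ and $\tilde W^{k_0}(x)$.

Rewards have variance at most $1/4$, so $W^k\le2\tilde W^k+\frac12$ and $\tilde W^k\le2W^k+\frac12$. Altogether,
$$W^k(x)\le5H\sigma(x)^2,\qquad\sigma(x)^2\le3+4W^k(x)/H .\tag{12}$$

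*The moment generating function.* Every entry $x_j$ of the block's core set lies in $\mathcal C_h\times\mathcal A_i$, so (12) applies to it. Given the past, the variables $\pm\eta w_j(x)(y_j-\mathbb E_ky_j)$ are independent across $j$, centered, and bounded by $\eta H\sqrt{2H}\le1$. Any centered variable $X$ bounded by $1$ satisfies $\log\mathbb Ee^X\le\mathbb EX^2$. Lemma 1(b,c) now gives
$$b^k(x)\le\Delta\max\{1,u(x)\}+\eta\sum_jw_j(x)^2W^k(x_j)\le\Delta\max\{1,u(x)\}+5\xi u(x)^2\le6\Delta\max\{1,u(x)^2\}.$$
The first claim follows from $u(x)^2\le2H_h$. The second follows from $u(x)\le\sigma(x)$ and (12). ∎

### C.4 Analysis of the Main Algorithm

Fix $i$. Let $e_h=1$ on $B_{h,i}\cup(\mathcal S\setminus\mathcal C_h)$, let $e_h=24\Delta\chi_{h,i}$ elsewhere, and let $e_{H+1}=0$. Every draw from $\mu_1$ equals $s_1$, so $s_1\in\mathcal C_1$ and $\chi_{1,i}(s_1)=0$. With Lemma 4, this gives $e_1(s_1)=0$.

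Suppose $e_h(s)<1$. By the law of total variance,
$$\operatorname{avg}_kW^k(s,a)\le\mathrm{Var}_ay,\qquad\operatorname{avg}_k\langle\pi_i^k,W^k\rangle\le\mathrm{Var}_\star y .$$
Lemma 6 gives $b^k(s,a)\le H$, so Lemma 3 applies. Substituting Lemma 6 into (5) and (6), and using $\eta\le\Delta/H$, we get
$$\mathbb E_ay-\hat V_{h,i}(s)\le19\Delta+12\Delta H_h\chi_{h,i}(s)+\frac{24\Delta}H\mathrm{Var}_ay,$$
$$\hat V_{h,i}(s)-\mathbb E_\star y\le37\Delta+24\Delta H_h\chi_{h,i}(s)+\frac{50\Delta}H\mathrm{Var}_\star y .$$
These give conditions 1 and 2 of Lemma 5 with $\alpha=37\Delta$ and $\gamma=50\Delta/H$.

For condition 3 with $h<H$, write $e_{h+1}\le\mathbf 1_{B_{h+1,i}}+f$, where $f=\mathbf 1_{\mathcal S\setminus\mathcal C_{h+1}}+24\Delta\chi_{h+1,i}$ takes values in $[0,1]$. Lemma 4, (10) and (11) bound the quantities in condition 3 by
$$3\Delta+(\xi+24\Delta)+2\Delta\le30\Delta .$$
Lemma 5 gives $\mathrm{Gap}(\hat\pi)\le296H\Delta+200H\Delta\le1000H\Delta$. ∎

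## Appendix D. Results under the Random Access Model

### D.1 Proof of Theorem 3

With random access, we call Explore on uncovered states until all of $\mathcal S$ is covered. This uses only the features, and it terminates by Lemma 1(a).

For the first bound, make one run at each of $h=H,\dots,1$, with these core sets and $\eta=\xi/H^2$. The argument of B.4 applies with $U=\emptyset$. The cost is at most $HmCK=\tilde O(\kappa mdH^5\varepsilon^{-2})$.

For the second bound, use the policy learning phase of Algorithm 3 with $\mathcal C_h=\mathcal S$. In line 4, make no draws, and instead append entries with $u(x)>\sigma(x)$ until none remains in $\mathcal S\times\mathcal A_i$. Then $\chi_{h,i}=0$, so $f=0$ in C.4, and (10) and (11) are not needed. The rest of Appendix C is unchanged. Only the runs and line 3 use queries, and C.1 gives their cost. ∎

### D.2 Proof of Proposition 1

Let $A=\lfloor d/2\rfloor\ge8$, $H'=\lfloor H/2\rfloor$ and $g=4096\varepsilon/(HH')\le1/H$. Player 1 has $A$ actions. The other players have one action and zero reward.

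The states are $0$ and $1$, and play starts at $0$. State $1$ is absorbing. Player 1 earns $1$ per step in state $1$ and nothing in state $0$. At step $h$, action $a$ moves from $0$ to $1$ with probability $1/H+g\mathbf 1\{a=z_h\}$, where $z$ is uniform on $[A]^H$. One-hot features satisfy Assumption 1 with $\nu=0$.

Every policy stays at $0$ throughout with probability at least $(1-2/H)^H\ge1/16$. So, for $h\le H'$, the optimal values of the two states at step $h+1$ differ by at least $(H-h)/16\ge H/32$. Summing the advantages lost along a trajectory gives
$$\mathrm{Gap}(\pi)\ge\frac{gH}{512}\sum_{h\le H'}\big(1-\pi_h(z_h\mid0)\big)=8\varepsilon(1-F),\qquad F:=\frac1{H'}\sum_{h\le H'}\pi_h(z_h\mid0).$$

Let $n_0=A/(64Hg^2)$. Suppose the algorithm makes at most $n_0H'/8$ queries, which is of order $dH^4\varepsilon^{-2}$. Let $q_h$ be its number of queries at step $h$. At most $H'/8$ steps have $q_h>n_0$.

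Fix $h$ and the other coordinates of $z$, and stop the algorithm just before $q_h$ would exceed $n_0$. Compare the game having $z_h=a$ with the game having no special action at step $h$. Each query of action $a$ at $(h,0)$ contributes at most $2Hg^2$ to the relative entropy, and other queries contribute nothing. Pinsker's inequality, averaged over $a$ using Jensen's inequality, gives
$$\mathbb E\big[\pi_h(z_h\mid0)\mathbf 1\{q_h\le n_0\}\big]\le\frac1A+\sqrt{\frac{Hg^2n_0}{A}}\le\frac14 .$$

Thus $\mathbb EF\le3/8$, so $F\le3/4$ with probability at least $1/2$. The same then holds for some fixed $z$. On that event the gap is at least $2\varepsilon$. ∎

## Appendix E. Proof of Auxiliary Results

### E.1 Proof of Lemma 1

(a) Let $\ell=\lceil\log_2(1/\lambda)\rceil\ge5$. Initially $\det\Lambda\ge\lambda^d$, and each appended entry multiplies $\det\Lambda$ by $1+u(x)^2/\sigma^2>2$. After $C/2$ such entries, the trace of $\Lambda$ would be at most $d\lambda+C$. This would give $2^{C/2}<(1+C/(d\lambda))^d$, and hence $4^\ell<1+4\ell2^\ell$. That is false for $\ell\ge5$.

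(b) Writing $\phi=\phi_i(x)$, we have
$$\sum_jw_j(x)^2\sigma_j^2=\phi^\top\Lambda^{-1}(\Lambda-\lambda I)\Lambda^{-1}\phi\le u(x)^2 .$$
The other claims follow from $\sigma_j\ge1$ and Cauchy–Schwarz.

(c) We have $\sum_jw_j(x)\phi_i(x_j)=\phi-\lambda\Lambda^{-1}\phi$ and $\|\lambda\Lambda^{-1}\phi\|_2\le\sqrt\lambda\,u(x)$. With $\theta$ from Assumption 1, the error for $g=Q^{\pi,V}_{h,i}$ is at most
$$\nu\big(1+\sqrt C\,u(x)\big)+2H\sqrt{d\lambda}\,u(x)\le\Delta\max\{1,u(x)\}.$$
The second claim follows from $H_hP^\pi_{h,i}f=Q^{\pi,H_hf}_{h,i}-Q^{\pi,0}_{h,i}$. Inequality (2) then uses $|w_j(x)|\le1$ and $f\ge0$. ∎

### E.2 Proof of Lemma 2

For $D=A$, take $\rho(s)$ uniform. Every joint action then has probability at least $A^{-m}$.

Now let $\nu=0$, and fix $s$. For each player $l$, choose actions whose features form a maximum-volume basis of the span of $\{\phi_l(s,a)\}_a$. By Cramer's rule, every $\phi_l(s,a)$ is a combination of these with coefficients in $[-1,1]$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

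Let $p_l$ give mass $1/(d+1)$ to each spanner action and spread the remaining mass uniformly over $\mathcal A_l$. Let $\bar\phi$ be its mean feature. Since $p_l$ has full support, the function
$$\theta\mapsto\log\sum_a\exp\big(\theta^\top(\phi_l(s,a)-\bar\phi)\big)$$
is coercive on the span of the vectors $\phi_l(s,a)-\bar\phi$. Its gradient lies in that span, so it vanishes at a minimizer there. The corresponding softmax policy $\rho_l$ thus has mean feature $\bar\phi$ at $s$. Set $\rho(s)=\prod_l\rho_l(\cdot\mid s)$.

For any $\pi\in\Pi$, the function $\psi(a)=P^\pi_{h,l}f(s,a)$ is nonnegative and exactly linear in $\phi_l(s,a)$. Therefore
$$\max_a\psi(a)\le\sum_{a\text{ in the spanner}}\psi(a)\le(d+1)\,\mathbb E_{a\sim p_l}\psi(a)=(d+1)\,\mathbb E_{a\sim\rho_l(\cdot\mid s)}\psi(a).$$
So, as long as the other players use softmax policies, replacing player $l$'s action distribution by $\rho_l$ reduces the mean of $f(s')$ by a factor of at most $d+1$. Make this replacement first for player $i$, and then for each other player in turn. After each replacement the profile lies in $\Pi$, so the total factor is at most $(d+1)^m$. ∎
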